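\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{scheme}{Scheme}[section]
\newtheorem{remark}{Remark}[section]
\def\L{\mathcal L}
\def\N{\mathcal N}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\MA{{\tt MiFedADMM}}
\def\ADMM{{\tt FedADMM}}

\begin{document}
\title{Multi-Step Inertial ADMM for Federated Learning:\\ An Exact Inertia Threshold and Provable Acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\MA\ is a federated ADMM whose server extrapolates along its last $s$ aggregate differences. Its convergence was known only for $s=1$ and a coefficient below $1/2$, with a rate that shows no gain from inertia. We prove convergence at rate $\mathcal O(1/T)$ for every $s$ whenever the total inertia is below $\frac12+\frac{1-2\mu}{2\rho(1+\mu)}$, where $\rho$ bounds the participation rate and $\mu$ is the ratio of negative curvature to penalty. Examples show that this threshold cannot be raised. We then show that inertia accelerates the method on nonconvex problems. When $S$ of $N$ clients are sampled uniformly, geometric coefficients reduce the constant in the summed-gradient bound from the order $N/S$ to $1+N^{2/3}/S$. At the same penalty, no time-invariant coefficients give a smaller order, and nonnegative coefficients reach it only with memory $s=\Omega(N^{2/3}/S)$.
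\end{abstract}

\section{Introduction}
In federated learning (FL), $N$ clients train a common model through a server, and only some of them take part in a given communication round (CR) \cite{mcmahan}. With smooth, possibly nonconvex losses $f_i$ and positive weights $p_i$ of sum one, the task is
\begin{equation}\label{prob}
\min_{x\in\R^n} f(x):=\sum_{i=1}^Np_if_i(x).
\end{equation}
The alternating direction method of multipliers (ADMM) works with the equivalent problem
\begin{equation}\label{cons}
\min_{x,Y}\ F(Y):=\sum_{i=1}^Np_if_i(y_i)\quad\text{s.t.}\quad y_i=x,\ \ i=1,\dots,N.
\end{equation}

Zhou and Li \cite{zhou} analysed an inexact ADMM for \eqref{cons}, called \ADMM, with several local steps and partial participation. Li, Wang, Yan, Yan and Han \cite{li} added multi-step inertia on the server, in the spirit of \cite{liang}, and named the result \MA. For penalties $\beta_i\ge3p_iL_i$, they proved convergence and an $\mathcal O(1/T)$ rate with one inertial step and a coefficient in $(0,1/2)$. Their experiments favour two and three steps, and they pose the multi-step analysis as an open problem.

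A second question is whether inertia improves the worst case at all. When $S$ clients are sampled per CR, the nonconvex bounds for the related methods {\tt FedDR} \cite{feddr}, {\tt FedDyn} \cite{acar} and {\tt FedVRA} \cite{wang} carry a factor $N/S$. The recent nonconvex analysis in \cite{dai} uses a penalty that grows like $N/S$. We know of no ADMM-type method with a smaller factor. Gradient methods do better: SAGA \cite{defazio,reddi}, long-step MISO \cite{qian} and SCAFFOLD with momentum \cite{cheng} reach $1+N^{2/3}/S$, and PAGE \cite{page}, with periodic full gradients, reaches $1+\sqrt N/S$. Our rate results concern ADMM and do not improve on these.

This paper answers both questions.
\begin{enumerate}[leftmargin=17pt,label=\alph*)]
\item \textbf{Multi-step convergence}. We prove convergence and an $\mathcal O(1/T)$ rate for any memory and for time-varying coefficients of either sign, up to an explicit threshold $A^*$ on the total inertia (Theorems \ref{global} and \ref{rate}). At the penalty of \cite{li}, $A^*=\frac12+\frac1{8\rho}$, so the admissible inertia grows without bound as the participation rate $\rho$ falls.
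\item \textbf{Acceleration}. Under uniform sampling and at the same penalty, explicit multi-step coefficients give the factor $1+N^{2/3}/S$ (Theorem \ref{acc}). The gain over \ADMM\ has order $\min\{N/S,N^{1/3}\}$.
\item \textbf{Optimality}. The threshold $A^*$ cannot be raised for any $\rho$ (Theorem \ref{sharp}). The factor $1+N^{2/3}/S$ is optimal over all time-invariant coefficients, and our memory is optimal up to a logarithm among nonnegative ones (Theorem \ref{lower}).
\end{enumerate}

We use several earlier ideas. Our merit function is the Douglas--Rachford envelope, and the exact one-step case of Lemma \ref{local} is a form of the tight sufficient decrease of Themelis and Patrinos \cite{themelis}. Descent of an envelope under arbitrary block selection appears in \cite{latafat}. Rescaling the aggregate by $N/S$ to remove its bias is suggested in \cite{wang}, and the last part of the proof of Theorem \ref{acc} follows the staleness analysis of \cite{reddi,qian}.

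Section \ref{sec2} fixes the setting and Section \ref{sec3} recalls the algorithm. Section \ref{sec4} contains the upper bounds, Section \ref{sec5} the matching examples, and Section \ref{sec6} the remaining questions. The longer proofs are in the appendices.

\section{Preliminaries}\label{sec2}
\subsection{Notation}
The norm is Euclidean, $[N]:=\{1,\dots,N\}$, and $\sum_i$ runs over $[N]$. We write $Y=(y_1,\dots,y_N)$ and $\Lambda=(\lambda_1,\dots,\lambda_N)$. Client $i$ has a penalty $\beta_i>0$ and makes $k_0$ local steps when selected. Put
\[
\beta:=\sum_i\beta_i,\qquad w_i:=\frac{\beta_i}{\beta},\qquad h_i:=\frac{p_if_i}{\beta_i},\qquad h:=\frac f\beta=\sum_iw_ih_i .
\]
The augmented Lagrangian of \eqref{cons} is $\L(x,Y,\Lambda)=\sum_i\L_i(x,y_i,\lambda_i)$, where
\[
\L_i(x,y,\lambda):=p_if_i(y)+\langle y-x,\lambda\rangle+\tfrac{\beta_i}2\|y-x\|^2 .
\]

\subsection{Stationary point}
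A triple $(x,Y,\Lambda)$ is stationary for \eqref{cons} if $y_i=x$ and $\lambda_i=-p_i\nabla f_i(x)$ for all $i$, and $\sum_i\lambda_i=0$. In that case $\nabla f(x)=0$.

\subsection{Assumptions}
\begin{assumption}\label{smooth}
Each $\nabla f_i$ is $L_i$-Lipschitz with $L_i>0$, and $f^*:=\inf f>-\infty$.
\end{assumption}
Fix $\sigma_i\in[0,L_i]$ such that $f_i+\frac{\sigma_i}2\|\cdot\|^2$ is convex. The choice $\sigma_i=L_i$ is always valid.
\begin{assumption}\label{pen}
There are $0\le\mu\le\gamma$ with $p_iL_i\le\gamma\beta_i$ and $p_i\sigma_i\le\mu\beta_i$ for all $i$, and either
\[
\text{(i)}\ \ k_0=1,\ \gamma<1,\ \mu<\tfrac12,\qquad\text{or}\qquad\text{(ii)}\ \ k_0\ge1,\ \mu=\gamma<\tfrac12 .
\]
\end{assumption}
The condition $\beta_i\ge3p_iL_i$ of \cite{li,zhou} is case (ii) with $\gamma=1/3$. We set
\[
\kappa:=\frac{1-2\mu}{1+\mu}\in(0,1].
\]
The letter $C$ denotes positive constants that depend only on $\gamma$ and $\mu$.

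\section{Multi-step inertial ADMM for FL}\label{sec3}
\subsection{Algorithmic design}
We study Algorithm 1 of \cite{li}, indexed by CRs and with real coefficients $a_{j,t}$.

\medskip\noindent\textbf{Algorithm} (\MA). Choose $\hat x^0$, $\varepsilon_i^0\ge0$ and $\theta_i\in(0,1)$. Set $\hat x^t=\hat x^0$ for $t<0$, $y_i^0=\hat x^0$, $\lambda_i^0=-p_i\nabla f_i(\hat x^0)$ and $\varepsilon_i=\varepsilon_i^0$. In round $t=1,2,\dots$:
\begin{enumerate}[leftmargin=17pt]
\item The server computes
\[
\hat x^t=\frac1\beta\sum_i(\beta_iy_i^{t-1}+\lambda_i^{t-1}),\qquad
x^t=\hat x^t+\sum_{j=0}^{s-1}a_{j,t}(\hat x^{t-j}-\hat x^{t-j-1}),
\]
and sends $x^t$ to a set $\N^t$ of clients.
\item Each $i\in\N^t$ repeats the following step $k_0$ times. It multiplies $\varepsilon_i$ by $\theta_i$, finds $y_i$ with
\begin{equation}\label{test}
\|p_i\nabla f_i(y_i)+\lambda_i+\beta_i(y_i-x^t)\|^2\le\varepsilon_i,
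\end{equation}
and adds $\beta_i(y_i-x^t)$ to $\lambda_i$. The other clients do nothing. The resulting states are $(y_i^t,\lambda_i^t)$.
\end{enumerate}
We say that the \emph{total inertia is at most $A$ from round $t_0$ on} if
\[
\sum_{j=0}^{s-1}\sup_{t\ge t_0}|a_{j,t}|\le A .
\]
Let $\Delta:=f(\hat x^0)-f^*$, and define
\[
d^t:=\hat x^t-\hat x^{t-1},\qquad m^t:=x^t-\hat x^t,\qquad z_i^t:=y_i^t+\lambda_i^t/\beta_i,\qquad \zeta_i^t:=z_i^t-z_i^{t-1}.
\]
Then $d^1=-\nabla h(\hat x^0)$ and $d^{t+1}=\sum_{i\in\N^t}w_i\zeta_i^t$ for $t\ge1$.

\subsection{Inexact subproblem solving}
The local subproblems are strongly convex, and any solver that meets \eqref{test} may be used. Define the residual $r_i^t:=\nabla h_i(y_i^t)+\lambda_i^t/\beta_i$. For $i\in\N^t$, let $e_i^t$ be the sum of the $k_0$ values that $\sqrt{\varepsilon_i}/\beta_i$ takes just before the local steps of round $t$. Otherwise let $e_i^t=0$. By \eqref{test} and a geometric series,
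\begin{equation}\label{err}
\|r_i^{t-1}\|,\ \|r_i^t\|\le e_i^t\ \ (i\in\N^t),\qquad \sum_{t\ge1}\sum_iw_i(e_i^t)^2\le\bar e^2:=\frac{\mathcal E}\beta,
\end{equation}
where $\mathcal E:=\sum_i\varepsilon_i^0/(\beta_i(1-\sqrt{\theta_i})^2)$.

For fixed $i$ and $t$, let $\mathcal P(y)$ be the unique solution $y^+$ of
\begin{equation}\label{exact}
y^++\nabla h_i(y^+)=x^t+\nabla h_i(y).
\end{equation}
This is one local step when all tolerances are zero.

\begin{lemma}\label{inex}
Let Assumptions \ref{smooth} and \ref{pen} hold, let $i\in\N^t$, and put $\tilde y=\mathcal P^{k_0}(y_i^{t-1})$. Then $\|y_i^t-\tilde y\|\le4e_i^t$. In case (ii), also
$\|x^t-\tilde y\|\le(\frac{\gamma}{1-\gamma})^{k_0}\|x^t-y_i^{t-1}\|$.
\end{lemma}
\begin{proof}
The map $I+\nabla h_i$ is $(1-\mu)$-strongly monotone, and $1-\mu>1/2$. An inexact step satisfies \eqref{exact} with $r^+-r$ added on the right, where $r$ and $r^+$ are the residuals before and after it. It therefore lands within $2\|r\|+2\|r^+\|$ of $\mathcal P(y)$. This settles case (i). In case (ii), $\mathcal P$ is a contraction with factor $\gamma/(1-\gamma)$ and fixed point $x^t$, so the errors of the $k_0$ steps at most add up.
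\end{proof}

\section{Convergence analysis}\label{sec4}
We first treat deterministic selection.
\begin{scheme}\label{det}
Every client belongs to at least one of any $s_0$ consecutive sets $\N^t$, and $\sum_{i\in\N^t}w_i\le\rho$ for all $t$, where $\rho\in(0,1]$.
\end{scheme}
With $\rho=1$ this is the scheme of \cite{li}. With equal penalties, $\rho$ bounds the fraction of selected clients. The threshold is
\begin{equation}\label{Astar}
A^*:=\frac12\Big(1+\frac\kappa\rho\Big).
\end{equation}
For $0\le A<A^*$ we use the margin $\delta:=\kappa-\rho\max\{2A-1,0\}\in(0,1]$.

\subsection{Global convergence}
The first lemma measures the progress of a client by the change in what it uploads. Its constant $\kappa$ does not deteriorate with $k_0$.
\begin{lemma}\label{local}
Under Assumptions \ref{smooth} and \ref{pen}, every $i\in\N^t$ satisfies
\begin{align}
\|x^t-y_i^{t-1}\|&\le C(\|\zeta_i^t\|+e_i^t),\label{loc1}\\
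\frac{\L_i(x^t,y_i^{t-1},\lambda_i^{t-1})-\L_i(x^t,y_i^t,\lambda_i^t)}{\beta_i}&\ge\frac\kappa2\|\zeta_i^t\|^2-Ce_i^t(\|\zeta_i^t\|+e_i^t).\label{loc2}
\end{align}
\end{lemma}
\begin{proof}See Appendix \ref{p-local}.\end{proof}

Let $Q_t:=\sum_iw_i\|\zeta_i^t\|^2$. Under Scheme \ref{det}, the Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
\|d^{t+1}\|^2\le\rho\,Q_t .
\end{equation}
Hence the progress of the clients can pay for inertia of order $1/\rho$. The next lemma makes this precise for $V^t:=\min_x\L(x,Y^t,\Lambda^t)/\beta$.

\begin{lemma}\label{energy}
Let Assumptions \ref{smooth} and \ref{pen} and Scheme \ref{det} hold, and let the total inertia be at most $A<A^*$ from round $t_0$ on. Then $Q:=\sum_{t\ge1}Q_t$ and $\sum_{t\ge1}\|m^t\|^2$ are finite, $V^t$ converges, and $f(\hat x^t)$ is bounded. If $t_0=1$, then
\[
Q\le\frac C\delta\Big(\frac\Delta\beta+A\|d^1\|^2+\frac{\bar e^2}\delta\Big),\qquad \sum_{t\ge1}\|m^t\|^2\le A^2(\|d^1\|^2+\rho Q).
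\]
\end{lemma}
\begin{proof}See Appendix \ref{p-energy}.\end{proof}

\begin{theorem}\label{global}
Let Assumptions \ref{smooth} and \ref{pen} and Scheme \ref{det} hold. Let $s\ge1$ be arbitrary, and let the total inertia be at most $A<A^*$ from some round on.
\begin{enumerate}[leftmargin=17pt,label=\alph*)]
\item The sum $\sum_t\|\nabla f(x^t)\|^2$ is finite, and $x^{t+1}-x^t$, $y_i^t-x^t$ and $\lambda_i^t+p_i\nabla f_i(x^t)$ tend to zero. Every accumulation point of $(x^t,Y^t,\Lambda^t)$ is stationary.
\item The values $\L(x^t,Y^t,\Lambda^t)$ and $f(x^t)$ have a common finite limit.
\item If $f$ is coercive, the iterates are bounded and $F(Y^t)$ has the same limit. This limit is $f^*$ if $f$ is also convex. For coercive $f$, the whole sequence converges if some accumulation point of $x^t$ is an isolated stationary point of $f$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{p-global}.\end{proof}

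\subsection{Sublinear rate of convergence}
\begin{theorem}\label{rate}
In the setting of Theorem \ref{global}, let the bound $A<A^*$ hold from round $1$ on. Then, for all $T\ge1$,
\[
T\min_{1\le t\le T}\|\nabla f(x^t)\|^2\le\sum_{t\ge1}\|\nabla f(x^t)\|^2\le\frac{C\rho s_0^2}\delta\Big(\beta\Delta+A\|\nabla f(\hat x^0)\|^2+\frac{\beta\mathcal E}\delta\Big).
\]
\end{theorem}
\begin{proof}See Appendix \ref{p-global}.\end{proof}

\begin{remark}
The constant $C$ does not depend on $s$, $k_0$ or $N$. In the setting of \cite{li} we have $A\le1/2$ and $\delta=1/4$, so the bound is $\mathcal O(\rho s_0^2\beta(\Delta+\mathcal E))$. The coefficient of $\Delta$ in the proof of \cite[Theorem 4.3]{li} has order $s_0^2N\max_i\beta_i/(1-2A)$, and $N\max_i\beta_i\ge\beta$.
\end{remark}

\subsection{Acceleration under random sampling}
\begin{scheme}\label{rand}
Each $\N^t$ is a uniformly random subset of $[N]$ of size $S$, independent of the past. For this scheme, $\rho:=S/N$.
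\end{scheme}
We call the inertia \emph{time-invariant} with coefficients $a_0,\dots,a_{s-1}$ if $a_{j,t}=a_j$ for $j\le t-2$ and $a_{j,t}=0$ otherwise. Thus the coefficients are constant, and the difference $d^1$, which comes from the initialization of all clients, is not extrapolated.

\begin{theorem}\label{acc}
Let Assumption \ref{smooth} and Scheme \ref{rand} hold, with $\beta_i\ge3p_iL_i$ and $\omega:=\max_iw_i\le16^{-3}$. Use time-invariant inertia with
\[
a_j=\Big(\frac\eta\rho-1\Big)(1-\eta)^j,\qquad \eta:=\min\Big\{1,\frac{\rho}{16\,\omega^{1/3}}\Big\},
\]
where $0^0=1$. Choose $s$ and $k_0$ so that $(1-\eta)^s$ and $2^{-k_0}$ are at most $(\rho/32)^2$. Then
\[
\sum_{t\ge1}\E\|\nabla f(x^t)\|^2\le\frac{31\,\beta\Delta}\eta+\frac{14000\,\beta\mathcal E}{\rho^2}.
\]
\end{theorem}
\begin{proof}See Appendix \ref{p-acc}.\end{proof}

\begin{remark}
Take $p_i=1/N$, $L_i=L$, $\beta_i=3L/N$, $N\ge16^3$ and tolerances with $\mathcal E\le\rho^2\Delta$. Then
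\[
\min_{1\le t\le T}\E\|\nabla f(x^t)\|^2=\mathcal O\Big(\Big(1+\frac{N^{2/3}}S\Big)\frac{L\Delta}T\Big).
\]
This needs $k_0=\mathcal O(\log(2N/S))$ local steps and memory $s=\mathcal O((1+N^{2/3}/S)\log(2N/S))$. The coefficients are nonnegative. If $S\ge16N^{2/3}$, one step with $a_0=N/S-1$ suffices. We have not tuned the numerical constants.
\end{remark}

\section{Worst-case examples}\label{sec5}
All examples use exact local solves and the initialization of Section \ref{sec3}.

\subsection{Inertia above the threshold}
\begin{theorem}\label{sharp}
\leavevmode
\begin{enumerate}[leftmargin=17pt,label=\alph*)]
\item Let $\rho\in(0,1]$, $0<\gamma<1$, $0\le\mu\le\gamma$, $\mu<1/2$ and $A>A^*$. There is an instance with $n=k_0=1$, $s=2$ and coercive $f_i$ that satisfies Assumptions \ref{smooth} and \ref{pen} and Scheme \ref{det}, and on which $\nabla f(x^t)\not\to0$. From round $4$ on, its coefficients are constant, nonnegative and of sum at most $A$.
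\item Let $\rho=1/N$ and $\gamma>0$. Take any $s$, any $k_0$, and any constant coefficients $a_{j,t}=a_j$ with $\sum_ja_j>\frac12(1+1/\rho)$. There are $N$ identical strongly convex quadratics and equal penalties, with $p_iL_i\le\gamma\beta_i$, for which cyclic selection makes $\nabla f(x^t)$ unbounded.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{p-sharp}.\end{proof}
By part a), Theorem \ref{global} is false with any larger number in place of $A^*$. Part b) says more for convex losses, $k_0=1$ and $\rho=1/N$: there $A^*$ separates convergence from divergence for every $s$ and every shape of constant nonnegative coefficients.

\subsection{Limits of acceleration}
\begin{theorem}\label{lower}
Let $N$ be even, $p_i=1/N$ and $\beta_i=3L/N$, and follow Scheme \ref{rand} with $S\le N/2$. Fix any $k_0$ and any time-invariant inertia with real coefficients $a_0,\dots,a_{s-1}$. Suppose that $K\ge1$ satisfies
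\begin{equation}\label{K}
\sum_{t\ge1}\E\|\nabla f(x^t)\|^2\le K\beta\Delta
\end{equation}
for all starting points and all quadratics $f_i$ on $\R^2$ with $L$-Lipschitz gradients and strongly convex average. Then, with an absolute constant $c>0$:
\begin{enumerate}[leftmargin=17pt,label=\alph*)]
\item $K\ge cN^{2/3}/S$;
\item $K\ge cN/S$ if $\sum_j|a_j|\le N/(4S)$;
\item $K\ge cN/(S\sqrt{sS})$ if all $a_j\ge0$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{p-lower}.\end{proof}

\begin{remark}
Part a) matches Theorem \ref{acc}. Part b) covers \ADMM\ and a single time-invariant coefficient below $1/2$. By part c), nonnegative coefficients give $K=\mathcal O(N^{2/3}/S)$ only if $s=\Omega(N^{2/3}/S)$. For example, with one client per round, a single nonnegative coefficient cannot beat the order $N$, while multi-step inertia reaches $N^{2/3}$. These lower bounds concern the sum in \eqref{K}, not the best single iterate.
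\end{remark}

\section{Conclusion}\label{sec6}
\MA\ converges for every memory length when its total inertia is below $A^*$, and this threshold is exact. Under uniform sampling, multi-step inertia lowers the constant in \eqref{K} to the order $1+N^{2/3}/S$, the best that time-invariant inertia allows at this penalty.

We leave open the boundary case $A=A^*$ and the exact threshold for a fixed $k_0\ge2$, which may exceed $A^*$. Theorem \ref{lower} also does not cover other penalties or time-varying coefficients.

\appendix
\section{Some basics}
A convex function $\phi$ with $M$-Lipschitz gradient satisfies, by \cite[Theorem 2.1.5]{nesterov},
\begin{equation}\label{coco}
\phi(u)-\phi(v)-\langle\nabla\phi(v),u-v\rangle\ge\tfrac1{2M}\|\nabla\phi(u)-\nabla\phi(v)\|^2 .
\end{equation}
Symmetrizing gives cocoercivity: $\|\nabla\phi(u)-\nabla\phi(v)\|^2\le M\langle\nabla\phi(u)-\nabla\phi(v),u-v\rangle$.

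Let $\psi_i:=\frac12\|\cdot\|^2-h_i$. This function is $(1-\gamma)$-strongly convex with $(1+\mu)$-Lipschitz gradient, and $z_i^t=\nabla\psi_i(y_i^t)+r_i^t$. Let $D_i(u,v)$ be the left side of \eqref{coco} for $\phi=\psi_i$. Direct expansion gives
\begin{align}
D_i(x,y)-D_i(x,y')&=D_i(y',y)+\langle\nabla\psi_i(y')-\nabla\psi_i(y),x-y'\rangle,\label{three}\\
\L_i(x,y_i^t,\lambda_i^t)/\beta_i&=h_i(x)+D_i(x,y_i^t)+\langle y_i^t-x,r_i^t\rangle.\label{Lid}
\end{align}
Put $\pi_i^t:=x^t-y_i^{t-1}$ and $v_i^t:=\nabla\psi_i(x^t)-\nabla\psi_i(y_i^{t-1})$. Since $\hat x^t=\sum_iw_iz_i^{t-1}$,
\begin{equation}\label{grad}
\sum_iw_iv_i^t=m^t-\nabla h(x^t)+\sum_iw_ir_i^{t-1},\qquad \|v_i^t\|\le(1+\mu)\|\pi_i^t\|.
\end{equation}

Under Scheme \ref{rand}, let $\iota_i^t$ be the indicator of $i\in\N^t$, and let $\E_t$ condition on everything before $\N^t$ is drawn. The indicators have variance $\rho(1-\rho)$ and pairwise covariance $-\rho(1-\rho)/(N-1)$. Hence, for vectors $u_i$ determined by the past, with mean $\bar u$,
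\begin{equation}\label{var}
\E_t\Big\|\sum_i(\iota_i^t-\rho)u_i\Big\|^2=\rho\,\frac{N-S}{N-1}\sum_i\|u_i-\bar u\|^2\le\rho\sum_i\|u_i\|^2 .
\end{equation}

\section{Proofs of theorems in Section \ref{sec4}}
\subsection{Proof of Lemma \ref{local}}\label{p-local}
\begin{proof}
Fix $i$ and $t$, and write $x,\psi,D$ for $x^t,\psi_i,D_i$.

\underline{Exact steps.} We claim that, for every $y_0$, the points $y_k=\mathcal P^k(y_0)$ satisfy
\begin{equation}\label{claim}
D(x,y_0)-D(x,y_k)\ge\tfrac\kappa2\|\nabla\psi(y_k)-\nabla\psi(y_0)\|^2,\qquad1\le k\le k_0 .
\end{equation}
Let $u=y_1-y_0$ and $g=\nabla h_i(y_1)-\nabla h_i(y_0)$. By \eqref{exact}, $g=x-y_1$. Let $\zeta=u-g=\nabla\psi(y_1)-\nabla\psi(y_0)$ and $b=\mu u+g$, so that
\begin{equation}\label{lin}
\zeta=(1+\mu)u-b,\qquad(1+\mu)g=b-\mu\zeta .
\end{equation}
Cocoercivity for $h_i+\frac\mu2\|\cdot\|^2$ gives $\|b\|^2\le(\mu+\gamma)\langle b,u\rangle$. Thus $\langle\zeta,b\rangle\ge\frac{1-\gamma}{\mu+\gamma}\|b\|^2$. By \eqref{three}, \eqref{coco} and \eqref{lin},
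\begin{equation}\label{one}
D(x,y_0)-D(x,y_1)\ge\frac{\|\zeta\|^2}{2(1+\mu)}+\langle\zeta,g\rangle\ge\frac\kappa2\|\zeta\|^2+\frac{(1-\gamma)\|b\|^2}{(1+\mu)(\mu+\gamma)} .
\end{equation}
This proves \eqref{claim} for $k=1$.

Now let $k\ge2$, so that $\mu=\gamma$, and put $\zeta'=\nabla\psi(y_k)-\nabla\psi(y_1)$. By induction, applied from the starting point $y_1$,
\begin{equation}\label{ind}
D(x,y_1)-D(x,y_k)\ge\tfrac\kappa2\|\zeta'\|^2\ge0 .
\end{equation}
By \eqref{three} with $(y,y')=(y_k,y_1)$, the left side equals $\langle\zeta',g\rangle-D(y_1,y_k)$. So \eqref{coco} gives $(1+\gamma)\langle\zeta',g\rangle\ge\frac12\|\zeta'\|^2$, and \eqref{lin} gives
\[
\gamma\langle\zeta,\zeta'\rangle\le\langle b,\zeta'\rangle-\tfrac12\|\zeta'\|^2\le\tfrac12\|b\|^2 .
\]
Therefore $\kappa\langle\zeta,\zeta'\rangle\le\frac{1-2\gamma}{2\gamma(1+\gamma)}\|b\|^2$, which is at most the last term of \eqref{one}. Adding \eqref{one} and \eqref{ind} yields the lower bound $\frac\kappa2\|\zeta+\zeta'\|^2$. This is \eqref{claim}.

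\underline{Inexact steps.} Write $y=y_i^{t-1}$, $y'=y_i^t$, $e=e_i^t$, $\tilde y=\mathcal P^{k_0}(y)$ and $\tilde\zeta=\nabla\psi(\tilde y)-\nabla\psi(y)$. By Lemma \ref{inex} and \eqref{err},
\[
\|y'-\tilde y\|\le4e,\qquad\|\zeta_i^t-\tilde\zeta\|\le8e .
\]
We also have $\|x-\tilde y\|\le C\|\tilde y-y\|$. In case (i) this follows from \eqref{exact}. In case (ii) it follows from $\|x-\tilde y\|\le\frac\gamma{1-\gamma}(\|x-\tilde y\|+\|\tilde y-y\|)$. Strong convexity gives $(1-\gamma)\|\tilde y-y\|\le\|\tilde\zeta\|$. Hence all distances among $x,y,y',\tilde y$ are at most $C(\|\zeta_i^t\|+e)$, which proves \eqref{loc1}.

By \eqref{Lid}, the left side of \eqref{loc2} equals
\[
[D(x,y)-D(x,\tilde y)]+[D(x,\tilde y)-D(x,y')]+\langle y-x,r_i^{t-1}\rangle-\langle y'-x,r_i^t\rangle .
\]
The first bracket is at least $\frac\kappa2\|\tilde\zeta\|^2\ge\frac\kappa2\|\zeta_i^t\|^2-8e\|\zeta_i^t\|$. By \eqref{three}, the second is at least $-6e\|x-y'\|$. The remaining terms are at least $-e(\|x-y\|+\|x-y'\|)$. This proves \eqref{loc2}.
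\end{proof}

\subsection{Proof of Lemma \ref{energy}}\label{p-energy}
\begin{proof}
We have $\L(x,Y^t,\Lambda^t)/\beta=V^t+\frac12\|x-\hat x^{t+1}\|^2$ for all $x$. In particular $V^0\le h(\hat x^0)$. By \eqref{Lid}, strong convexity of $\psi_i$ and \eqref{err},
\begin{equation}\label{Vlow}
V^t\ge h(\hat x^{t+1})-\sum_i\frac{w_i\|r_i^t\|^2}{2(1-\gamma)}\ge h(\hat x^{t+1})-C\bar e^2 .
\end{equation}
Sum \eqref{loc2} with weights $w_i$. The left side becomes
$V^{t-1}+\frac12\|m^t\|^2-V^t-\frac12\|m^t-d^{t+1}\|^2$.
Young's inequality for the error terms then gives
\begin{equation}\label{step}
V^t-V^{t-1}\le\langle m^t,d^{t+1}\rangle-\tfrac12\|d^{t+1}\|^2-\Big(\frac\kappa2-\frac\delta4\Big)Q_t+\frac C\delta\sum_iw_i(e_i^t)^2 .
\end{equation}
Let $\bar a_j=\sup_{t\ge t_0}|a_{j,t}|$. For $t\ge t_0$,
\[
\langle m^t,d^{t+1}\rangle\le\tfrac12\sum_j\bar a_j(\|d^{t-j}\|^2+\|d^{t+1}\|^2),\qquad\|m^t\|^2\le A\sum_j\bar a_j\|d^{t-j}\|^2 .
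\]
Since $d^t=0$ for $t\le0$, the first bound implies
\[
\sum_{t=1}^T\langle m^t,d^{t+1}\rangle\le c_0+\frac A2\|d^1\|^2+A\sum_{t=1}^T\|d^{t+1}\|^2,\qquad c_0:=\sum_{1\le t<t_0}|\langle m^t,d^{t+1}\rangle| .
\]
By \eqref{cs}, $(A-\frac12)\|d^{t+1}\|^2-\frac\kappa2Q_t\le-\frac\delta2Q_t$. Summing \eqref{step} therefore gives
\[
V^T+\frac\delta4\sum_{t=1}^TQ_t\le h(\hat x^0)+c_0+\frac A2\|d^1\|^2+\frac{C\bar e^2}\delta .
\]
With \eqref{Vlow}, this bounds $Q$ and $f(\hat x^t)$ as claimed, since $c_0=0$ when $t_0=1$. Summing the bound on $\|m^t\|^2$ gives $\sum_{t\ge t_0}\|m^t\|^2\le A^2(\|d^1\|^2+\rho Q)$. Finally, the right side of \eqref{step} is absolutely summable and $V^t$ is bounded below, so $V^t$ converges.
\end{proof}

\subsection{Proofs of Theorems \ref{global} and \ref{rate}}\label{p-global}
\begin{proof}
Given $i$ and $t\ge1$, let $k\in[t,t+s_0-1]$ be the first round from $t$ on with $i\in\N^k$. Then $y_i^{t-1}=y_i^{k-1}$ and $\|r_i^{t-1}\|\le e_i^k$. By \eqref{loc1} in round $k$,
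\[
\|\pi_i^t\|+\|r_i^{t-1}\|\le C(\|\zeta_i^k\|+e_i^k)+\|m^k\|+\|m^t\|+\sum_{l=t+1}^{t+s_0-1}\|d^l\| .
\]
Square this, multiply by $w_i$, and sum over $i$ and $t$. Each pair $(i,k)$ occurs for at most $s_0$ values of $t$, and $\N^k$ has weight at most $\rho$. Scheme \ref{det} also forces $\rho s_0\ge1$. Using \eqref{cs} for the last sum, and then \eqref{grad} for the gradient, we obtain
\begin{equation}\label{sum}
\begin{split}
&\sum_{t\ge1}\Big(\|\nabla h(x^t)\|^2+\sum_iw_i\big(\|\pi_i^t\|^2+\|r_i^{t-1}\|^2\big)\Big)\\
&\qquad\le C\Big(s_0(Q+\bar e^2)+\rho s_0\sum_{t\ge1}\|m^t\|^2+\rho s_0^2Q\Big).
\end{split}
\end{equation}

\underline{Theorem \ref{rate}.} We have $A<A^*\le1/\rho\le s_0$. By Lemma \ref{energy}, the right side of \eqref{sum} is thus at most $C\rho s_0^2(Q+A\|d^1\|^2+\bar e^2)$. Insert the bound on $Q$ and multiply by $\beta^2$.

\underline{Theorem \ref{global}.} The right side of \eqref{sum} is finite, so $\pi_i^t$ and $r_i^t$ tend to zero. Also $x^{t+1}-x^t=d^{t+1}+m^{t+1}-m^t\to0$. Part a) follows from the Lipschitz continuity of $\nabla f_i$.

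The sequence $\L(x^t,Y^t,\Lambda^t)/\beta=V^t+\frac12\|m^t-d^{t+1}\|^2$ converges. By \eqref{Lid} and part a), its difference from $h(x^t)$ tends to zero. This proves b).

If $f$ is coercive, Lemma \ref{energy} bounds $\hat x^t$, and hence all iterates are bounded. Uniform continuity on bounded sets gives $F(Y^t)-f(x^t)\to0$. For convex $f$, every accumulation point of $x^t$ is a minimizer. A bounded sequence with vanishing increments has a connected set of accumulation points. Here they are all stationary, so an isolated one is the limit of $x^t$. Then $Y^t$ and $\Lambda^t$ converge by a).
\end{proof}

\subsection{Proof of Theorem \ref{acc}}\label{p-acc}
\begin{proof}
Take $\mu=\gamma=1/3$ and $\epsilon=(\rho/32)^2$. Note that $\rho\le\eta\le1$. Fix $T$, and define norms of random sequences $(u^t)$ and arrays $(u_i^t)$ by
\[
[u]^2:=\sum_{t=1}^T\E\|u^t\|^2\qquad\text{and}\qquad[u]^2:=\sum_{t=1}^T\sum_iw_i\E\|u_i^t\|^2,
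\]
respectively. Weighted averaging over $i$ does not increase the norm. The iterates up to round $T+1$ are deterministically bounded, so all norms below are finite. Put $W=[\pi]$ and $G^2=\sum_{t=1}^T\E\|\nabla h(x^t)\|^2$.

\underline{The server step.} Let $\tilde d^t=d^t$ for $t\ge2$ and $\tilde d^t=0$ otherwise. The geometric coefficients give
\[
m^{t+1}=(1-\eta)m^t+a_0d^{t+1}-a_0(1-\eta)^s\tilde d^{t+1-s},
\]
and hence $x^{t+1}-x^t=\eta(d^{t+1}/\rho-m^t)-a_0(1-\eta)^s\tilde d^{t+1-s}$. Define
\[
g_i^t:=\iota_i^t(x^t-y_i^t),\qquad b_i^t:=\iota_i^tv_i^t-\zeta_i^t,\qquad\xi^t:=\frac1\rho\sum_i(\iota_i^t-\rho)w_iv_i^t .
\]
By \eqref{grad}, the term $m^t$ cancels, and
\begin{equation}\label{sgd}
x^{t+1}=x^t-\eta\big(\nabla h(x^t)-\xi^t+B^t\big),
\end{equation}
where
\[
B^t:=\sum_iw_i\Big(\frac{b_i^t}\rho-r_i^{t-1}\Big)+\frac{a_0}\eta(1-\eta)^s\tilde d^{t+1-s}.
\]

\underline{Bounds on $\xi$ and $B$.} Lemma \ref{inex} gives $[g]\le\epsilon W+4\bar e$. Since $\|b_i^t\|\le\frac43\|g_i^t\|+2e_i^t$, we get $[b]\le\frac43\epsilon W+8\bar e$. The sequence $\tilde d^{t+1-s}$ has norm at most $[\zeta]\le\frac43W+[b]$, and $0\le a_0/\eta\le1/\rho$. Also $\E\|r_i^{t-1}\|^2=\rho^{-1}\E(\iota_i^t\|r_i^{t-1}\|^2)$, so the array $r_i^{t-1}$ has norm at most $\bar e/\sqrt\rho$. Together with \eqref{var}, these give
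\begin{equation}\label{noise}
[B]\le\frac{4\epsilon W+17\bar e}\rho,\qquad\E_t\xi^t=0,\qquad[\xi]^2\le\frac{2\omega}\rho W^2 .
\end{equation}

\underline{Bound on $W$.} By \eqref{sgd},
\[
\pi_i^{t+1}=\big\{(1-\iota_i^t)\pi_i^t+\eta\xi^t\big\}+\big\{g_i^t-\eta\nabla h(x^t)-\eta B^t\big\}.
\]
The conditional second moment of the first brace is
\[
(1-\rho)\|\pi_i^t\|^2-2\eta\E_t\langle\iota_i^t\pi_i^t,\xi^t\rangle+\eta^2\E_t\|\xi^t\|^2\le\Big(1-\frac\rho2\Big)\|\pi_i^t\|^2+3\eta^2\E_t\|\xi^t\|^2 .
\]
Since $6\eta^2\omega/\rho\le\rho/4$, this brace has norm at most $(1-\rho/8)W$. The second has norm at most $5\epsilon W/\rho+\eta(G+21\bar e/\rho)$, and $5\epsilon/\rho\le\rho/16$. Using $\pi_i^1=d^1$ and convexity of the square,
\[
W^2\le\|d^1\|^2+\Big(1-\frac\rho{16}\Big)W^2+\frac{16\eta^2}\rho\Big(G+\frac{21\bar e}\rho\Big)^2 .
\]
Set $Z:=\|d^1\|^2/\eta+441\bar e^2/\rho^2$. Then $W^2\le512\,\eta^2\rho^{-2}(G^2+Z)$. Since $\eta^3\omega\le\rho^3/4096$, \eqref{noise} yields
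\begin{equation}\label{noise2}
\eta[\xi]^2\le\tfrac14(G^2+Z),\qquad[B]^2\le\tfrac1{64}(G^2+Z)+2Z .
\end{equation}

\underline{Descent.} The gradient of $h$ is $\frac13$-Lipschitz. Hence $x^1=\hat x^0-\nabla h(\hat x^0)$ satisfies $h(x^1)\le h(\hat x^0)$, and $\|d^1\|^2\le\frac23\Delta/\beta$. Apply the descent lemma to \eqref{sgd}, take expectations, sum over $t\le T$ and divide by $\eta$:
\[
G^2\le\frac\Delta{\beta\eta}+G[B]+\frac\eta2\big(G^2+[\xi]^2+[B]^2\big).
\]
With $G[B]\le\frac14G^2+[B]^2$ and \eqref{noise2}, this becomes $\frac{13}{128}G^2\le\frac\Delta{\beta\eta}+\frac{403}{128}Z$. Thus
\[
G^2\le\frac{10\Delta}{\beta\eta}+31Z\le\frac{31\Delta}{\beta\eta}+\frac{14000\,\bar e^2}{\rho^2}.
\]
Multiply by $\beta^2$ and let $T\to\infty$.
\end{proof}

\section{Proofs of theorems in Section \ref{sec5}}
For constant coefficients, write $a(q):=\sum_ja_jq^j$ and $\Gamma(q):=1+(1-q)a(q)$.

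\subsection{Proof of Theorem \ref{sharp}}\label{p-sharp}
\begin{proof}
In both parts take $p_i=\beta_i=w_i$, so that $h_i=f_i$.

a) Decreasing $A$ slightly if necessary, assume $A\ne1-\mu$. Set
\[
w_1=\frac\kappa{2A-1}<\rho,\qquad\alpha=1-2\mu,\qquad\nu=w_1(1+\mu).
\]
Then $\nu(2A-1)=\alpha$ and $\nu\ne1$. Split the weight $1-w_1$ among further clients, each of weight at most $\rho-w_1$. Let $f_1'(y)=-\mu y$ on $[-1,1]$, extended continuously with slope $\gamma$. For $i\ge2$ let $f_i(y)=\frac\gamma2(y-\alpha)^2+\alpha y$. Start at $\hat x^0=\alpha$. Select client $1$ in every round, and in even rounds also one other client, in cyclic order. The assumptions and Scheme \ref{det} hold, and every $f_i$ is coercive.

Consider the broadcasts $x^1=-(1-\mu)+\mu\alpha$ and $x^t=(-1)^t\alpha$ for $t\ge2$. On $[-1,1]$, equation \eqref{exact} for client $1$ reads $(1-\mu)y^++\mu y=x^t$. So $y_1^t=(-1)^t$ for $t\ge1$. Any other client only receives $\alpha$, so it stays at $y_i=\alpha$ with $z_i=0$. Hence $\hat x^1=\nu\alpha$ and $\hat x^t=(-1)^{t-1}\nu$ for $t\ge2$.

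It remains to check that the server can produce these broadcasts. The differences $d^1=(\nu-1)\alpha$, $d^2=-\nu(1+\alpha)$ and $d^3=2\nu$ are nonzero. For $t\le3$, take $a_{0,t}=(x^t-\hat x^t)/d^t$ and $a_{1,t}=0$. For $t\ge4$, take $(a_{0,t},a_{1,t})=(0,A)$, which gives
\[
\hat x^t+Ad^{t-1}=(-1)^t\nu(2A-1)=x^t .
\]
In every even round, $f'(x^t)=f'(\alpha)=(1-\nu)\alpha\ne0$.

b) Let $w_i=1/N$, $f_i(y)=\frac\epsilon2y^2-y$ with $0<\epsilon\le\gamma$, and $\hat x^0=0$. Put $\alpha=(\epsilon/(1+\epsilon))^{k_0}$. Let $u^t$ be the new local model of the client selected in round $t$, with $u^t=0$ for $t\le0$. Then $d^1=1$ and, for $t\ge1$,
\[
u^t=(1-\alpha)x^t+\alpha u^{t-N},\qquad d^{t+1}=\frac{1-\epsilon}N(u^t-u^{t-N}).
\]
Suppose that $x^t$ is bounded. Then so are $u^t$ and $d^t$, and $\mathsf D(q)=\sum_{t\ge1}d^tq^t$ converges for $0\le q<1$. Since $\sum_{t\ge1}x^tq^t=\Gamma(q)\mathsf D(q)/(1-q)$, the recursions give $P_\epsilon(q)\mathsf D(q)=q$, where
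\[
P_\epsilon(q):=1-\frac{(1-\epsilon)(1-\alpha)}{1-\alpha q^N}\cdot\frac{q+\dots+q^N}N\,\Gamma(q).
\]
We have $P_0(1)=0$ and $P_0'(1)=a(1)-(N+1)/2>0$. So $P_0(q_0)<0$ for some $q_0\in(0,1)$, and $P_\epsilon(q_0)<0$ for small $\epsilon$. As $P_\epsilon(0)=1$, the function $P_\epsilon$ then has a zero in $(0,q_0)$. This contradicts $P_\epsilon\mathsf D=q$. Hence, for small $\epsilon$, both $x^t$ and $f'(x^t)=\epsilon x^t-1$ are unbounded.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}\label{p-lower}
\begin{proof}
Here $c$ and $C$ are absolute constants. Let $\tau_0=1/(12K)$. If $\tau_0<24\rho$, then $K>N/(288S)$ and all three claims hold. So assume $\tau_0\ge24\rho$.

We run one instance from two starting points. The first run forces the inertia to be large. The second shows that large inertia amplifies the sampling noise.

\underline{The instance.} Let $h_i(y)=\frac12\langle y,H_iy\rangle$, where half of the clients use $H_+$ and half use $H_-$:
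\[
H_\pm=\begin{pmatrix}\rho/4&\pm1/6\\ \pm1/6&1/6\end{pmatrix},\qquad H:=\frac{H_++H_-}2=\operatorname{diag}\Big(\frac\rho4,\frac16\Big).
\]
Since $\|H_\pm\|\le1/3$, the functions $f_i=3Lh_i$ are admissible, and \eqref{K} reads
\begin{equation}\label{K2}
\sum_{t\ge1}\E\|Hx^t\|^2\le\frac K2\langle\hat x^0,H\hat x^0\rangle .
\end{equation}
The symmetric matrix $J_i:=I-(H_i(I+H_i)^{-1})^{k_0}$ commutes with $H_i$ and has eigenvalues in $[\frac12,\frac32]$. By \eqref{exact},
\begin{equation}\label{yrec}
y_i^t=y_i^{t-1}+\rho J_i\pi_i^t+n_i^t,\qquad n_i^t:=(\iota_i^t-\rho)J_i\pi_i^t,
\end{equation}
and $\hat x^{t+1}=\frac1N\sum_i(I-H_i)y_i^t$. Note that $\E_tn_i^t=0$.

Consider the formal power series $X=\sum_{t\ge1}(x^t-\hat x^0)q^t$, $U_i=\sum_{t\ge1}(y_i^t-\hat x^0)q^t$ and $\mathsf N_i=\sum_{t\ge1}n_i^tq^t$. The matrix $M_i:=((1-q)I+q\rho J_i)^{-1}$ is analytic in the disc $|q|<1$. The client and server recursions become
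\[
U_i=M_i(\rho J_iX+\mathsf N_i),\qquad X=-\frac q{1-q}H\hat x^0+\frac{q\Gamma}N\sum_i(I-H_i)U_i .
\]
With $R=\operatorname{diag}(1,-1)$ we have $H_-=RH_+R$. Therefore $\frac{q\rho}N\sum_i(I-H_i)M_iJ_i$ is diagonal. Call its second diagonal entry $\Pi$. The eigenvalue bounds give
\begin{equation}\label{Pi}
0<\Pi(q)\le\frac{2\rho}{1-q},\qquad0<q<1 .
\end{equation}
Let $\mathbf e_1,\mathbf e_2$ be the unit vectors. The second coordinate of $X$ satisfies
\begin{equation}\label{X2}
(1-\Gamma\Pi)X_2=-\frac{q\,\hat x^0_2}{6(1-q)}+\frac{q\Gamma}N\sum_i\langle M_i(I-H_i)\mathbf e_2,\mathsf N_i\rangle .
\end{equation}

\underline{Start at $\mathbf e_2$.} By \eqref{K2}, $\sum_t(\E x_2^t)^2\le3K$, so $\E X_2$ is analytic in the disc. Taking expectations in \eqref{X2} gives
\[
(1-\Gamma\Pi)\E X_2=-\frac q{6(1-q)} .
\]
Since also $\Pi(0)=0$, the function $1-\Gamma\Pi$ has no zero in the disc. At $q=1-\tau_0$, the Cauchy--Schwarz inequality gives
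\[
\Big|\frac{1-q}q\,\E X_2+1\Big|=\frac{1-q}q\Big|\sum_{t\ge1}q^t\,\E x_2^t\Big|\le\sqrt{3K\tau_0}=\frac12 .
\]
So $1-\Gamma\Pi\le1/3$ there, and \eqref{Pi} gives $\Gamma(1-\tau_0)\ge\tau_0/(3\rho)$. Consequently
\begin{equation}\label{large}
a(1-\tau_0)\ge\frac1{3\rho}-\frac1{\tau_0}>\frac1{4\rho}.
\end{equation}
This is impossible under the hypothesis of b), so b) is proved.

\underline{Start at $\mathbf e_1$.} We claim that
\begin{equation}\label{key}
24\rho\le\tau\le\frac12\ \text{ and }\ a(1-\tau)\ge\frac1{8\rho}\qquad\Longrightarrow\qquad K^2\ge\frac{c\,\tau}{N\rho^3}.
\end{equation}
For $\hat x^0=\mathbf e_1$, \eqref{K2} gives
\begin{equation}\label{K3}
\sum_t\E\|x^t\|^2\le\frac{2K}\rho,\qquad\sum_t\E(x_2^t)^2\le5K\rho .
\end{equation}
By \eqref{X2}, $x_2^t=\sum_{k=1}^t\sum_i\langle\phi_{i,t-k},n_i^k\rangle$, where the deterministic series
\[
\Phi_i(q)=\sum_{l\ge0}\phi_{i,l}q^l:=\frac{q\Gamma}{N(1-\Gamma\Pi)}M_i(I-H_i)\mathbf e_2
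\]
converges in the disc. From now on fix $q=1-\tau$, and put $o_i=\tau M_i(q)(I-H_i)\mathbf e_2$. We have $\Gamma(q)\ge\tau/(8\rho)$. With \eqref{Pi}, this gives
\[
\Big|\frac{q\Gamma}{1-\Gamma\Pi}\Big|\ge\frac q{1/\Gamma+\Pi}\ge\frac\tau{20\rho}.
\]
Noise terms from different rounds are orthogonal. Using this fact, and then the Cauchy--Schwarz inequality in $l$ with $1-q^2\ge\tau$,
\begin{equation}\label{orth}
\sum_t\E(x_2^t)^2=\sum_{k\ge1}\sum_{l\ge0}\E\Big(\sum_i\langle\phi_{i,l},n_i^k\rangle\Big)^2\ge\frac\tau{400N^2\rho^2}\sum_{k\ge1}\E\Big(\sum_i\langle o_i,n_i^k\rangle\Big)^2 .
\end{equation}

Take expectations in \eqref{yrec}. By induction, $\E x^t$ is a multiple of $\mathbf e_1$, and $\E y_i^t$ equals a common vector $\bar y^t$ on the $H_+$ clients and $R\bar y^t$ on the $H_-$ clients. The two values of $o_i$ satisfy $o_-=-Ro_+$. So, with $\chi_k:=\langle o_+,\bar y^k\rangle$,
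\[
\E\langle o_i,J_i\pi_i^k\rangle=\pm\frac{\chi_k-\chi_{k-1}}\rho,
\]
where each sign occurs $N/2$ times. The identity in \eqref{var}, the bound $S\le N/2$ and Jensen's inequality now give
\begin{equation}\label{spread}
\E\Big(\sum_i\langle o_i,n_i^k\rangle\Big)^2\ge\frac N{2\rho}(\chi_k-\chi_{k-1})^2 .
\end{equation}

We have $\|\tau M_i\|\le1$ and $\|I-\tau M_i\|\le3\rho/(2\tau)\le1/16$. Hence $\|o_+\|\le4/3$ and $|\chi_0|\ge\frac16-\frac1{12}=\frac1{12}$. Moreover,
\[
\|\bar y^t\|\le\Big(1-\frac\rho2\Big)\|\bar y^{t-1}\|+\frac{3\rho}2\|\E x^t\| .
\]
Young's convolution inequality and \eqref{K3} therefore give $\sum_{k\ge0}\chi_k^2\le CK/\rho$. It follows that
\[
\frac1{144}\le\chi_0^2=\sum_{k\ge1}(\chi_{k-1}^2-\chi_k^2)\le2\Big(\frac{CK}\rho\Big)^{1/2}\Big(\sum_{k\ge1}(\chi_k-\chi_{k-1})^2\Big)^{1/2}.
\]
So $\sum_k(\chi_k-\chi_{k-1})^2\ge c\rho/K$. Combining this with \eqref{K3}, \eqref{orth} and \eqref{spread} gives $5K\rho\ge c\tau/(N\rho^2K)$, which is \eqref{key}.

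\underline{Parts a) and c).} By \eqref{large}, we may take $\tau=\tau_0$ in \eqref{key}. This gives $K^3\ge cN^2/S^3$, which is a). If all $a_j\ge0$, then
\[
a\Big(1-\frac1{2s}\Big)\ge\frac12a(1)\ge\frac12a(1-\tau_0)\ge\frac1{8\rho}.
\]
So we may take $\tau=\max\{\tau_0,1/(2s)\}$. This gives $K^2\ge cN^2/(sS^3)$, which is c).
\end{proof}

\begin{thebibliography}{99}
\bibitem{acar} D. A. E. Acar, Y. Zhao, R. Matas Navarro, M. Mattina, P. N. Whatmough, and V. Saligrama. Federated learning based on dynamic regularization. In \emph{ICLR}, 2021.
\bibitem{cheng} Z. Cheng, X. Huang, P. Wu, and K. Yuan. Momentum benefits non-IID federated learning simply and provably. In \emph{ICLR}, 2024.
\bibitem{dai} S. Dai, J. Pan, and M. Yan. Relative-error composite federated optimization with one server-side proximal step per round. arXiv:2611.04448, 2026.
\bibitem{defazio} A. Defazio, F. Bach, and S. Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. In \emph{NeurIPS}, 2014.
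\bibitem{latafat} P. Latafat, A. Themelis, and P. Patrinos. Block-coordinate and incremental aggregated proximal gradient methods for nonsmooth nonconvex problems. \emph{Math. Program.}, 2022. arXiv:1906.10053.
\bibitem{li} H. Li, Q. Wang, X. Yan, C. Yan, and D. Han. A multi-step inertial ADMM algorithm for federated learning. arXiv:2610.24536, 2026.
\bibitem{page} Z. Li, H. Bao, X. Zhang, and P. Richt\'arik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. In \emph{ICML}, 2021.
\bibitem{liang} J. Liang, J. Fadili, and G. Peyr\'e. A multi-step inertial forward--backward splitting method for non-convex optimization. In \emph{NeurIPS}, 2016.
\bibitem{mcmahan} B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas. Communication-efficient learning of deep networks from decentralized data. In \emph{AISTATS}, 2017.
\bibitem{nesterov} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
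\bibitem{qian} X. Qian, A. Sailanbayev, K. Mishchenko, and P. Richt\'arik. MISO is making a comeback with better proofs and rates. arXiv:1906.01474, 2019.
\bibitem{reddi} S. J. Reddi, S. Sra, B. P\'oczos, and A. Smola. Fast incremental method for nonconvex optimization. arXiv:1603.06159, 2016.
\bibitem{themelis} A. Themelis and P. Patrinos. Douglas--Rachford splitting and ADMM for nonconvex optimization: tight convergence results. \emph{SIAM J. Optim.}, 2020. arXiv:1709.05747.
\bibitem{feddr} Q. Tran-Dinh, N. H. Pham, D. T. Phan, and L. M. Nguyen. FedDR -- randomized Douglas--Rachford splitting algorithms for nonconvex federated composite optimization. In \emph{NeurIPS}, 2021.
\bibitem{wang} S. Wang, Y. Xu, Z. Wang, T.-H. Chang, T. Q. S. Quek, and D. Sun. Beyond ADMM: A unified client-variance-reduced adaptive federated learning framework. In \emph{AAAI}, 2023. arXiv:2212.01519.
\bibitem{zhou} S. Zhou and G. Y. Li. Federated learning via inexact ADMM. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 2023. arXiv:2204.10607.
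\end{thebibliography}
\end{document}
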